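# Nonconvex Quadratic Programming Faster than Active-Set Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known worst-case algorithms for nonconvex quadratic programming, and for escaping constrained saddle points, try every set of active constraints. This costs $2^k$ for $k$ one-sided linear constraints and $3^k$ for $k$ two-sided ones. We give a deterministic algorithm that exactly minimizes an arbitrary quadratic under $k$ two-sided constraints in time $(3-\varepsilon)^k$ times a polynomial, for an absolute constant $\varepsilon>0$. In particular, box-constrained quadratic programming can be solved exponentially faster than by visiting the faces of the cube. The key step shows that a quadratic has strict local minima on only an exponentially small fraction of these faces, however badly it is conditioned. For one-sided constraints, we lower the base $2$ in the saddle-escape theorem of Avdiukhin and Yaroslavtsev at every fixed accuracy.

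## 1 Introduction

Ge et al. [9] showed that saddle points can be escaped efficiently without constraints or under equality constraints. Inequalities are harder: deciding whether a corner of a polyhedron admits a descent direction is already NP-hard [15]. Avdiukhin and Yaroslavtsev [2] confined this hardness to the number $k$ of constraints. Their algorithm, HOUDINI, minimizes a quadratic model of the objective by trying all $2^k$ active sets, and it is polynomial in all other parameters. It finds the following kind of point.

**Definition 1.1 (Approximate SOSP [2]).** Let $f$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and let $r=\sqrt[3]{\delta/\rho}$. A point $x\in S$ is a *$\delta$-SOSP* if $f(y)\ge f(x)-\delta$ for all $y\in S$ with $\|y-x\|\le r$.

NP-hardness suggests that some exponential dependence on $k$ is necessary. It does not say whether enumeration is the best possible algorithm. This paper studies that question.

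The question is sharpest for a quadratic $f(x)=\frac12x^\top Mx+v^\top x$. Then $\rho=0$, the radius is infinite, and the task is global minimization. The standard instance, which is also the test problem in [2], is a quadratic over the box $[-1,1]^k$. More generally, consider $k$ *two-sided constraints*
$$S=\{x\in\mathbb R^d:\ -1\le a_i^\top x-b_i\le 1\ \text{ for } i\in[k]\}.\tag{1}$$
Each constraint is inactive, tight from below, or tight from above, so enumeration costs $3^k$.

### 1.1 Our Contribution

**Theorem 1.2 (Main result).** There are an absolute constant $\varepsilon>0$ and a deterministic algorithm with the following property. Given a nonempty set (1) and a quadratic $f$ bounded below on it, both with rational data, the algorithm finds an exact global minimizer in time $(3-\varepsilon)^k\cdot\mathrm{poly}(\text{input length})$.

There is no assumption on the spectrum, sparsity or conditioning of $M$, or on the size of the coefficients. The proof rests on a counting theorem, which also gives the following.

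**Theorem 1.3.** There are absolute constants $C,\varepsilon>0$ such that every quadratic has at most $C(3-\varepsilon)^k$ strict local minimizers on a set of the form (1).

The base cannot be lowered to $2$. On $[-1,1]^{17}$, the function $2(\sum_i x_i)^2-\|x\|^2$ has a strict local minimum at every point with eight entries $+1$, eight entries $-1$ and one entry $0$. There are $218790>2.06^{17}$ such points, and direct sums of this example give a growth rate above $2.06$.

For arbitrary linear inequalities, we improve the exponent of [2] at every fixed accuracy.

**Theorem 1.4.** Let $S$ be defined by $k$ linear inequalities, and let $f$ be as in Definition 1.1. Let $x_0\in S$ satisfy $f(x_0)-\inf_S f\le\Delta$, and put $\gamma=\min\{1,(\delta\rho^2)^{1/3}/L\}$. Given gradient access, a randomized algorithm finds a $\delta$-SOSP with high probability in time
$$2^{(1-c\gamma^5)k}\cdot\mathrm{poly}(d,k,1/\gamma,\Delta/\delta),$$
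where $c>0$ is an absolute constant.

Theorem 1.4 treats eigendecomposition and convex minimization as polynomial-time primitives over the reals. Theorem 1.2 holds in the bit model.

**Remark 1.5 (Limitations).** The constant $\varepsilon$ is very small, and we do not compute it. The saving in Theorem 1.4 vanishes as $\delta\to0$. We do not beat $2^k$ for *exact* minimization under one-sided constraints.

### 1.2 Related Work

**Enumerating faces.** Hsia and Sheu [11] and Bienstock and Michalka [3] minimize a quadratic over a ball intersected with a polyhedron by visiting the faces of the polyhedron. The same principle underlies the escape algorithms of [17] and [2]. Box-constrained quadratic programming has a large polyhedral and branch-and-bound literature [5, 18]. We know of no earlier worst-case bound for it with a base below $3$.

**Special objectives and other solution concepts.** If the objective is concave, a minimizer over the box can be found among the $2^k$ vertices. Williams [20] improves on this for small integer coefficients. Quadratics with a fixed number of negative eigenvalues admit approximation schemes [19, 7]. Finding a local minimizer is NP-hard in general [1], and the complexity of weaker notions of stationarity is classified in [13, 14]. For the number of local minimizers on a simplex, see [4].

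**Exact exponential algorithms.** We use the algorithm of Impagliazzo, Lovett, Paturi and Schneider [12] for 0–1 programs with linearly many constraints (see also Chan [6]). Section 2 combines the sampling idea of monotone local search [8] with Vavasis's search over the negative eigenspace [19]. The general strategy of showing that too many solutions force structure appears, for example, in work on bin packing [16].

### 1.3 Technical overview

**One-sided constraints (Section 2).** A subset of the active constraints is easier to guess than the whole active set. Once we enforce all but $j$ of them, the problem has only about $j$ nonconvex directions, and we can search these with a net.

**Two-sided constraints (Section 3).** Fix the active set $I$, and let $\sigma\in\{\pm1\}^I$ record which side of each constraint is tight. The Lagrange multipliers are affine in $\sigma$. Hence the choices of $\sigma$ with correctly signed multipliers are the solutions of a 0–1 program, and we can list them faster than by brute force if they are rare.

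For a single $I$ they need not be rare. We show that they are rare for almost every $I$ on whose face $f$ is strictly convex. Suppose they are not. The argument has three steps.

1. A positive affine function on a discrete cube barely changes along most directions. So in a small random window of constraints, each multiplier depends almost only on its own sign.
2. Therefore the Hessian of the optimal value on the face, as a function of the signs in the window, is close to a negative diagonal matrix. The diagonal entries may have very different sizes, and handling this is the main technical point.
3. Three overlapping active sets then produce more negative directions than $M$ has.

**Notation.** We write $\mathrm{Id}$ for the identity matrix and $\operatorname{ind}(N)$ for the number of negative eigenvalues of a symmetric matrix $N$. The principal submatrix of $N$ on $I$ is $N_I$. The matrix $A$ has rows $a_i^\top$, and $A_I$ consists of its rows in $I$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

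## 2 One-Sided Constraints at Fixed Accuracy

Let $g$ be a quadratic whose Hessian has norm at most $1$. Let $K\neq\emptyset$ be the intersection of the unit ball with $k\ge1$ halfspaces. Fix $\gamma\in(0,1/4]$ and an integer $1\le u\le k$, and put
$$\gamma'=\gamma u/k,\qquad \zeta=\gamma\sqrt{\gamma'},\qquad n=5u+2 .$$

> **Algorithm 1: SearchFlat$(J)$**
>
> 1. Make the constraints in $J$ equalities, and stop if no feasible point remains. Use orthonormal coordinates $y$ on the resulting flat, centered at its point closest to the origin. The ball becomes $\|y\|\le r_J\le1$.
> 2. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of the Hessian on the flat. Let $\Pi$ project onto the first $n$ eigenvectors, and let $\mu=\max\{0,2\gamma'-\nu_n\}$. If the flat has dimension less than $n$, let $\Pi=\mathrm{Id}$ and $\mu=0$.
> 3. Define $g_0(y)=g(y)-\gamma'\|\Pi y\|^2+\frac\mu2(\|y\|^2-r_J^2)$.
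> 4. For each $t$ in a $\zeta$-net of the unit ball of $\operatorname{range}\Pi$, minimize the convex function $g_0(y)+2\|\Pi y-t\|^2$ over the feasible part of the flat, to accuracy $\zeta^2$.
> 5. Return the computed point with the smallest value of $g$.

The net has at most $(3/\zeta)^n$ points. The next lemma is proved in Appendix B.

**Lemma 2.1.** There is a set $I\subseteq[k]$ such that, for every $J\subseteq I$ with $|I\setminus J|\le4u$, Algorithm 1 returns a point of $K$ with value at most $\min_K g+7\gamma$.

**Lemma 2.2.** A point of $K$ with value at most $\min_K g+7\gamma$ can be found with high probability in time $2^{(1-\theta)k}\,\mathrm{poly}(d,k,1/\gamma)$. Here $\theta=c\gamma^5$ for a small absolute constant $c$.

*Proof.* Take $u=\lceil\theta k\rceil$. If $k\le1/\theta$, then $u=1$, the net has polynomial size, and we try all $2^k\le 2\cdot 2^{(1-\theta)k}$ sets $J$.

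Otherwise $\theta\le u/k\le2\theta$, and the net has at most $(3\gamma^{-3/2}\theta^{-1/2})^{5u+2}$ points. For small $c$, this is at most $2^{0.1k}\mathrm{poly}(1/\gamma)$. We first try all sets $J$ of size less than $k/4$. There are at most $2^{0.82k}$ of them, and this handles the case $|I|<k/4$.

Next, for each $s\ge k/4$, we sample uniformly random sets $J$ of size $s-4u$. If $s=|I|$, then
$$\Pr[J\subseteq I]=\binom{s}{4u}\Big/\binom{k}{s-4u}\ \ge\ 2^{-k}(32\theta)^{-4u}.$$
Up to polynomial factors, the total cost is therefore
$$2^k\big(32^4\,3^5\,\gamma^{-15/2}\theta^{3/2}\big)^u=2^k\big(32^4\,3^5c^{3/2}\big)^u\le2^{k-u}.\qquad\square$$

*Proof of Theorem 1.4.* At the current point, use finite differences of $d+1$ gradients to approximate the Hessian within $\min\{L,\delta/(6r^2)\}$. On the ball of radius $r$, the resulting quadratic model differs from $f$ by at most $\delta/6+\delta/12=\delta/4$.

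Rescale and apply Lemma 2.2 to minimize the model within $\delta/4$. The required relative accuracy is of order $\min\{1,\delta/(Lr^2)\}=\gamma$. If the model decreases by at least $\delta/2$, move to the computed point, which decreases $f$ by at least $\delta/4$. Otherwise the current point is a $\delta$-SOSP. There are at most $4\Delta/\delta$ moves. $\square$

## 3 Main result

From now on, $S$ has the form (1) and $f(x)=\frac12x^\top Mx+v^\top x$.

**Definition 3.1 (Candidates).** A set $I\subseteq[k]$ is *regular* if the rows of $A_I$ are linearly independent and $M$ is positive definite on $\ker A_I$. For regular $I$ and $\sigma\in\{\pm1\}^I$, the system
$$Mx+v+A_I^\top\lambda=0,\qquad A_Ix-b_I=\sigma\tag{2}$$
has a unique solution $x(I,\sigma)$, $\lambda(I,\sigma)$, which is affine in $\sigma$. The pair $(I,\sigma)$ is a *candidate* if $\sigma_i\lambda_i(I,\sigma)>0$ for all $i\in I$.

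A candidate need not give a feasible point.

**Lemma 3.2.** There is a finite family of affine hyperplanes, depending only on $M,A,b$, with the following property. If $v$ lies on none of them, then every local minimizer of $f$ on $S$ equals $x(I,\sigma)$ for some candidate $(I,\sigma)$. For rational data, each hyperplane has polynomial encoding length.

**Theorem 3.3.** There are absolute constants $C$ and $\varepsilon_0\in(0,1/2]$ such that there are at most $C\,3^k2^{-\varepsilon_0k}$ candidates.

Section 3.1 derives Theorems 1.2 and 1.3 from these statements, and Section 3.2 proves Theorem 3.3. The lemmas are proved in Appendix C.

### 3.1 Algorithm 2: Listing the candidates

> **Algorithm 2: ListCandidates**
>
> Let $m=\lceil\varepsilon_0k/2\rceil$. For every regular $I\subseteq[k]$:
>
> 1. If $|I|<m$, test every $\sigma\in\{\pm1\}^I$.
> 2. Otherwise, set aside $m$ indices of $I$. For each assignment of the other signs, use Fact A.1 to decide whether it extends to a candidate. If it does, test all $2^m$ extensions.

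To see that Fact A.1 applies, clear denominators so that each $\lambda_i$ is an affine function of $\sigma$ with integer coefficients. Let $\Lambda$ be an integer larger than all values of $|\lambda_i|$. Then $\sigma_i\lambda_i>0$ is equivalent to
$$1-\Lambda(1-\sigma_i)\ \le\ \lambda_i\ \le\ -1+\Lambda(1+\sigma_i).$$
Each test is thus a 0–1 program with $m$ variables and at most $2k\le(4/\varepsilon_0)m$ inequalities. It costs $2^{(1-s)m}$ for an absolute constant $s>0$.

Up to polynomial factors, step 1 costs $2^{k+m}=O(2^{5k/4})$ in total. The tests in step 2 cost
$$\sum_I2^{|I|-m}\,2^{(1-s)m}\le3^k2^{-sm}.$$
Each successful test accounts for a different candidate. By Theorem 3.3, trying the extensions costs $O(3^k2^{-\varepsilon_0k/2})$. So Algorithm 2 runs in time $(3-\varepsilon)^k$ times a polynomial.

*Proof of Theorem 1.2.* We first reduce to bounded $S$. Let $\Pi$ project onto $\ker A$. Since $f$ is bounded below on $S$, for each $x\in S$ its minimum over $x+\ker A$ is attained at $x-(\Pi M\Pi)^+\nabla f(x)$, where $^+$ denotes the pseudoinverse. This point is a rational affine function of $x$. Substituting it into $f$ leaves a quadratic on the polytope $S\cap(\ker A)^\perp$.

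Now replace $v$ by $v(\tau)=v+(\tau,\tau^2,\dots,\tau^d)$. Each hyperplane equation from Lemma 3.2 becomes a nonzero polynomial in $\tau$. For each regular $I$ and each $\sigma$, the point $x(I,\sigma)$ is also polynomial in $\tau$, as are its slacks, its multipliers and its objective value. All these polynomials have degree at most $2d$ and coefficients of polynomial length.

By Cauchy's root bound, we can compute $\tau_0=2^{-\mathrm{poly}}$ such that each of these polynomials has constant sign on $(0,\tau_0]$, and so does each difference of two objective values. Run Algorithm 2 at $\tau_0$, and select the feasible candidate with the smallest value. By Lemma 3.2, this pair $(I,\sigma)$ gives a global minimizer for every $\tau\in(0,\tau_0]$. By continuity, solving (2) for it at $\tau=0$ gives a global minimizer of $f$. $\square$

*Proof of Theorem 1.3.* Take finitely many strict local minimizers, and surround them by disjoint closed balls in which they are the unique minimizers. After a sufficiently small change of $v$, each ball still contains a local minimizer in its interior. Choose the change so that $v$ avoids the hyperplanes of Lemma 3.2, and apply Theorem 3.3. $\square$

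### 3.2 Counting the candidates

Let $\alpha$ be the number of candidates divided by $3^k$. For an integer $q\ge2$ and $\eta\in(0,1]$, put
$$p=\tfrac14\,\alpha^{2^q},\qquad z=\frac{16k}{\eta\, q(q-1)} .$$
Let $I$ be regular, $W\subseteq[k]$, and $R=I\cap W$. Call $(I,W)$ *pinned* if there are signs on $I\setminus W$, reals $m_i$ and positive reals $D_i$ for $i\in R$ with the following property. For at least $p\,2^{|R|}$ choices of the signs on $R$, the inequality
$$|\lambda_i(I,\sigma)-m_i-D_i\sigma_i|\le2\eta D_i\tag{3}$$
holds for all but at most $z$ indices $i\in R$.

**Lemma 3.4 (Pinned multipliers).** Put each index in $I$ with probability $2/3$ and in $W$ with probability $1/q$, all independently. Then $(I,W)$ is pinned with probability at least $p$.

Inequality (3) measures each row of a symmetric matrix on its own scale $D_i$. To count eigenvalues, we need to split the scaling between rows and columns. The next lemma does this with no dependence on the ratios $D_i/D_j$.

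**Lemma 3.5 (Symmetric rescaling).** Let $\Gamma$ be a symmetric $n\times n$ matrix, and let $D$ be a positive diagonal matrix. Let $\sigma$ be uniform on a subset of $\{\pm1\}^n$ of size at least $2^{n-e}$. Suppose that $\operatorname{Var}((\Gamma\sigma)_i)\le\beta^2D_i^2$ for all $i$. Then for every $\kappa\in(0,1)$,
$$D^{-1/2}\Gamma D^{-1/2}=Y+Z,\qquad \operatorname{rank}Y\le4e+\frac{3n}{\log_2(1/\kappa)},\qquad\|Z\|_F^2\le\frac{2\beta^2n}{\kappa^4}.$$

*Proof of Theorem 3.3.* Suppose the theorem is false. Taking $C=2$ and $\varepsilon_0=1/t$, we get for every large integer $t$ an instance with $k>t$ and $\alpha>2^{-k/t}$. Set
$$q=\lfloor\tfrac12\log_2t\rfloor,\qquad\eta=q^{-1/2},\qquad w=k/q .$$
All asymptotic notation below refers to $t\to\infty$. We have $w\to\infty$, $\eta\to0$, $z=o(w)$ and $p=2^{-o(w)}$.

Call a sequence of matrices *negligible* if it is the sum of a sequence of rank $o(w)$ and a sequence of spectral norm $o(1)$. We use four properties.

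- Negligibility is preserved by sums, by passing to submatrices, by padding with zeros, and by multiplication with matrices of bounded norm.
- If $\|Z\|_F^2=o(w)$, then $Z$ is negligible. To see this, split its singular values at $(\|Z\|_F^2/w)^{1/4}$.
- If $B$ is invertible and $B-\mathrm{Id}$ is negligible, then so is $B^{-1}-\mathrm{Id}$. Indeed, write $B=\mathrm{Id}+Z+Y$ with $\|Z\|=o(1)$ and $\operatorname{rank}Y=o(w)$. Then $B^{-1}-(\mathrm{Id}+Z)^{-1}$ has rank at most $\operatorname{rank}Y$.
- If $B$ is symmetric and $B-\mathrm{Id}$ is negligible, then all but $o(w)$ eigenvalues of $B$ are positive.

**Passing to the multipliers.** Replace $M$ by $M+\tau\,\mathrm{Id}$ for a tiny $\tau>0$. Every candidate remains a candidate. By avoiding finitely many values of $\tau$, we may assume that $M$ is invertible. We may also assume that
$$N=AM^{-1}A^\top$$
has $N_H$ invertible whenever the rows of $A_H$ are independent. This is possible because $\det N_H$ is a rational function of $\tau$ that is positive for large $\tau$.

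Let $I$ be regular. Then $\mathbb R^d$ is the $M$-orthogonal direct sum of $\ker A_I$ and $\operatorname{range}(M^{-1}A_I^\top)$. The form $M$ is positive definite on the first space and has Gram matrix $N_I$ on the second. Hence $\operatorname{ind}(N_I)=\operatorname{ind}(M)$. Since $\operatorname{ind}(N_I)\le\operatorname{ind}(N)\le\operatorname{ind}(M)$, we get
$$\operatorname{ind}(N_I)=\operatorname{ind}(N).\tag{4}$$
Solving (2) gives $\lambda(I,\sigma)=-N_I^{-1}\sigma+h_I$, where $h_I$ does not depend on $\sigma$.

**Choosing three active sets.** Sample $W$ and $H=I\setminus W$ as in Lemma 3.4. Then sample three independent sets $R_1,R_2,R_3\subseteq W$, each containing every element with probability $2/3$. Put $I_a=H\cup R_a$. By Lemma 3.4 and Jensen's inequality, all three pairs $(I_a,W)$ are pinned with probability at least $p^3=2^{-o(w)}$.

Let $J$ be the set of indices that lie in at least two of $R_1,R_2,R_3$. The expected sizes of $W$, $R_1$ and $J$ are $w$, $2w/3$ and $20w/27$. By Chernoff bounds,
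$$|W|\le2w,\qquad|R_1|\le0.68w,\qquad|J|\ge0.73w\tag{5}$$
except with probability $2^{-\Omega(w)}$. We can therefore fix an outcome in which (5) holds and all three pairs are pinned.

Let $P$ be minus the Schur complement of $N_H$ in $N_{H\cup W}$. This is a symmetric matrix indexed by $W$. By Fact A.4, $(-N_{I_a}^{-1})_{R_a}=(P_{R_a})^{-1}$.

**Each block is nearly diagonal.** Fix $a$, and consider the sign vectors that witness that $(I_a,W)$ is pinned. Each has an exceptional set $O$ of size at most $z$ on which (3) fails. The number of choices for $O$ and the signs on $O$ is at most $\sum_{j\le z}\binom{|W|}{j}2^j=2^{o(w)}$. Fix the most frequent choice. This leaves $2^{|R_a|-o(w)}$ sign vectors on $R_a\setminus O$, and all of them satisfy (3) at every index of $R_a\setminus O$.

Apply Lemma 3.5 to the principal submatrix of $(P_{R_a})^{-1}-D$ on $R_a\setminus O$, with $\beta=2\eta$ and $\kappa=\eta^{1/4}$. We get $\operatorname{rank}Y=o(w)$ and $\|Z\|_F^2\le16\eta w=o(w)$. Restoring the rows and columns in $O$ adds rank at most $2z$. So $D^{-1/2}(P_{R_a})^{-1}D^{-1/2}-\mathrm{Id}$ is negligible. Inverting, and writing $E_a=D^{-1}$, we find that
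$$E_a^{-1/2}(P_{R_a}-E_a)E_a^{-1/2}\quad\text{is negligible.}\tag{6}$$

**The three scalings agree.** Define a diagonal matrix $E$ on $R_1\cup R_2\cup R_3$ by $E_{ii}=\max\{(E_a)_{ii}: i\in R_a\}$. On this index set, let $\hat P=E^{-1/2}PE^{-1/2}$. Multiply (6) on both sides by the contraction $(E_aE^{-1})^{1/2}$. This shows that $\hat P_{R_a}-E_aE^{-1}$ is negligible.

Subtracting two such statements shows that $(E_a-E_b)E^{-1}$ is negligible on $R_a\cap R_b$. Partition $R_a$ according to which $b$ attains the maximum in the definition of $E$. It follows that $E_aE^{-1}-\mathrm{Id}$ is negligible on $R_a$. Hence $\hat P_{R_a}-\mathrm{Id}$ is negligible for $a=1,2,3$.

**Too many negative eigenvalues.** Partition $J$ into three classes, contained in $R_1\cap R_2$, $R_1\cap R_3$ and $R_2\cap R_3$ respectively. Any two classes lie in a common $R_a$. So all nine blocks of $\hat P_J-\mathrm{Id}$ are negligible, and $P_J$ has $|J|-o(w)$ positive eigenvalues. By Fact A.4 and (5),
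$$\operatorname{ind}(N)\ge\operatorname{ind}(N_{H\cup J})\ge\operatorname{ind}(N_H)+0.73w-o(w).$$
On the other hand, (4) and Fact A.4 give
$$\operatorname{ind}(N)=\operatorname{ind}(N_{H\cup R_1})\le\operatorname{ind}(N_H)+0.68w .$$
This is a contradiction. $\square$

## 4 Conclusion

Active-set enumeration is not optimal for nonconvex quadratic programming. It can be beaten by an exponential factor for exact minimization under two-sided constraints. It can also be beaten at every fixed accuracy under arbitrary linear inequalities.

The main remaining question is the exact one-sided case, which includes testing copositivity in time $(2-\varepsilon)^k$. Our proof does not reach it, because Lemma 3.4 relies on the two sides of a constraint being parallel. It is also open to determine the growth rate in Theorem 1.3, which we have shown to lie strictly between $2.06$ and $3$.

## A Standard Facts

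**Fact A.1 (0–1 programming [12]).** For every constant $c$ there is $s>0$ such that the following holds. Given at most $cm$ linear inequalities with integer coefficients in $m$ Boolean variables, feasibility can be decided deterministically in time $2^{(1-s)m}\,\mathrm{poly}(\text{input length})$.

**Fact A.2 (Box inequality; see [10]).** Let $\mathcal S$ have density $\alpha$ in a finite product $\Omega_1\times\dots\times\Omega_q$. Draw two independent uniform elements from each factor. With probability at least $\alpha^{2^q}$, all $2^q$ resulting tuples lie in $\mathcal S$.

*Proof.* By Cauchy–Schwarz, $\mathbb E[\phi(\omega,y)\phi(\omega',y)]\ge(\mathbb E\phi)^2$ when $\omega,\omega',y$ are independent and $\omega'$ is distributed as $\omega$. Start with the indicator of $\mathcal S$ and apply this to each factor in turn. $\square$

**Fact A.3 (Positive affine functions).** Let $\phi$ be affine and positive on $\{0,1\}^m$, let $y$ be uniform, and let $\eta\in(0,1]$. The expected number of indices $j$ with $|\phi(y\oplus e_j)-\phi(y)|>\eta\phi(y)$ is at most $4/\eta$.

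*Proof.* After complementing and reordering coordinates, $\phi(y)=c_0+\sum_jc_jy_j$ with $c_0>0$ and $c_1\ge\dots\ge c_m\ge0$. Then $\phi(y)\ge c_j(y_1+\dots+y_j)$. So $j$ is counted only if $y_1+\dots+y_j<1/\eta$. The number of such $j$ is at most the waiting time for $\lceil1/\eta\rceil$ heads of a fair coin. This has mean $2\lceil1/\eta\rceil\le4/\eta$. $\square$

**Fact A.4 (Schur complements).** Let $H$ and $R$ be disjoint, let $N_H$ be invertible, and let $Q$ be the Schur complement of $N_H$ in the symmetric matrix $N_{H\cup R}$. Then $\operatorname{ind}(N_{H\cup R})=\operatorname{ind}(N_H)+\operatorname{ind}(Q)$. If $N_{H\cup R}$ is invertible, then $(N_{H\cup R}^{-1})_R=Q^{-1}$.

## B Missing Proofs from Section 2

*Proof of Lemma 2.1.* Let $a(x)$ be the number of halfspaces tight at $x$. The function $g(x)-\frac\gamma ka(x)$ is lower semicontinuous, so it has a minimizer $x^\circ$ on $K$. Let $I$ be the active set of $x^\circ$. Then $g(x^\circ)\le\min_Kg+\gamma$. Moreover, every $x\in K$ with $g(x)\le g(x^\circ)+\gamma'$ has $a(x)\le|I|+u$.

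Fix $J$ as in the lemma, and let $K_J$ be the feasible part of its flat. Let $y^\star$ minimize $\tilde g(y)=g(y)-\gamma'\|\Pi y\|^2$ on $K_J$. Then
$$\tilde g(y^\star)\le g(x^\circ)\qquad\text{and}\qquad g(y^\star)\le g(x^\circ)+\gamma' .$$
So at most $5u$ constraints outside $J$ are active at $y^\star$.

**Replacing $\tilde g$ by $g_0$.** We claim that $y^\star$ is a local minimizer of $g_0$ on $K_J$, and that $g_0(y^\star)=\tilde g(y^\star)$. This is immediate if $\mu=0$, so suppose $\mu>0$.

The range of $\Pi$ has dimension $5u+2$. It therefore contains a two-dimensional subspace $U$ along which all constraints active at $y^\star$ are constant. By the choice of $\mu$, the function $\tilde g$ is strictly concave along $U$, and $g_0$ is concave along $U$. The first property forces $\|y^\star\|=r_J$, so $g_0(y^\star)=\tilde g(y^\star)$.

Let $y\in K_J$ be close to $y^\star$. Choose $h\in U$ orthogonal to $y$, with $\|h\|^2=r_J^2-\|y\|^2$. The points $y\pm h$ lie on the sphere. They are feasible because $h$ is short and preserves the constraints active at $y^\star$. By concavity,
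$$g_0(y)\ge\min_\pm g_0(y\pm h)=\min_\pm\tilde g(y\pm h)\ge g_0(y^\star).$$
This proves the claim.

**Convexification.** Put $\psi(y)=g_0(y)+\|\Pi(y-y^\star)\|^2$. Its Hessian is at least $1-2\gamma'\ge2\gamma'$ on $\operatorname{range}\Pi$. It is at least $\nu_n+\mu\ge2\gamma'$ on the orthogonal complement, when that is nonzero. Since $y^\star$ is a local minimizer of $\psi$ on the convex set $K_J$,
$$\psi(y)\ge g_0(y^\star)+\gamma'\|y-y^\star\|^2\qquad\text{for all }y\in K_J .$$
Take a net point $t$ with $\|t-\Pi y^\star\|\le\zeta$, and let $\hat y$ be the point computed for it. Then
$$g_0(\hat y)+2\|\Pi\hat y-t\|^2\le g_0(y^\star)+3\zeta^2 .$$
It follows that $\psi(\hat y)\le g_0(y^\star)+5\zeta^2$, and hence $\|\hat y-y^\star\|\le\sqrt5\,\gamma$. We have $\mu\le3/2$, and $\|y^\star\|=r_J$ whenever $\mu>0$. Therefore
$$g(\hat y)\le g_0(\hat y)+\gamma'+\mu\|\hat y-y^\star\|\le g(x^\circ)+3\zeta^2+\gamma'+\tfrac32\sqrt5\,\gamma\le\min_Kg+7\gamma .\qquad\square$$

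## C Missing Proofs from Section 3

*Proof of Lemma 3.2.* Let $x$ be a local minimizer. By the KKT conditions and Carathéodory's theorem, $-\nabla f(x)$ is a nonnegative combination of linearly independent outward normals of active constraints. Extend these to a set $I$ of active constraints whose normals form a basis for the span of all active normals. Then (2) holds with $\sigma_i\lambda_i\ge0$. Small moves from $x$ along $\ker A_I$ are feasible, so $M$ is positive semidefinite on $\ker A_I$.

Suppose $M$ is singular on $\ker A_I$. Choose a nonzero $h\in\ker A_I$ and a vector $\nu$, depending only on $M$ and $A_I$, with $Mh=A_I^\top\nu$. Multiplying the first equation of (2) by $h^\top$ gives $h^\top v=-\nu^\top(b_I+\sigma)$. This confines $v$ to a hyperplane.

Otherwise $I$ is regular. Each $\lambda_i(I,\sigma)$ is then a nonconstant affine function of $v$, since adding $a_i$ to $v$ decreases it by $1$. Its zero set is again a hyperplane.

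The required family consists of all hyperplanes of these two kinds. Their coefficients solve linear systems in the input data, so they have polynomial length. $\square$

*Proof of Lemma 3.4.* Sample $I$ as in the lemma, and sample uniform signs $\sigma$ on $I$. Then $(I,\sigma)$ is uniform among the $3^k$ pairs. Independently, form disjoint sets $T_1,\dots,T_q\subseteq[k]$. Each index goes into each $T_j$ with probability $1/(2q)$, and into none of them with probability $1/2$. The set $W=T_1\cup T_2$ has the distribution required by the lemma.

Write $\sigma^T$ for $\sigma$ with the signs in $T\cap I$ flipped. Let $\mathcal E$ be the event that $(I,\sigma^T)$ is a candidate for each of the $2^q$ unions $T$ of the sets $T_j$.

The sets $T_j$ can also be generated in another way. Partition $[k]$ at random into $q$ parts, draw two sign vectors on each part, and record where they differ. So Fact A.2 applies for each fixed $I$ and partition. Jensen's inequality over $I$ then gives $\Pr[\mathcal E]\ge\alpha^{2^q}=4p$.

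Condition on $\mathcal E$, and abbreviate $\lambda(I,\cdot)$ to $\lambda(\cdot)$. For $j\ne j'$, call an index $i\in T_j\cap I$ *$j'$-unstable at $\sigma$* if
$$|\lambda_i(\sigma^{T_{j'}})-\lambda_i(\sigma)|>\eta\,|\lambda_i(\sigma)| .$$
As we flip the $q-1$ sets other than $T_j$, the quantity $\sigma_i\lambda_i$ is a positive affine function on a cube. The conditional distribution is invariant under replacing $\sigma$ by any $\sigma^{T_{j'}}$. By Fact A.3, the expected number of unstable pairs $(i,j')$ is thus at most $4k/\eta$.

The conditional distribution is also invariant under permuting $T_1,\dots,T_q$. So for fixed $j\neq j'$, the expected number of $j'$-unstable indices in $T_j$ is at most $4k/(\eta q(q-1))=z/4$.

Let $O$ consist of the indices of $T_2\cap I$ that are $1$-unstable at $\sigma$, together with the indices of $T_1\cap I$ that are $2$-unstable at $\sigma^W$. By Markov's inequality, the event $\mathcal G=\mathcal E\cap\{|O|\le z\}$ has unconditional probability at least $2p$.

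For $i\in R=I\cap W$, define
$$m_i=\frac{\lambda_i(\sigma)+\lambda_i(\sigma^W)}2,\qquad D_i=\frac{|\lambda_i(\sigma)|+|\lambda_i(\sigma^W)|}2 .$$
These numbers depend only on $(I,W,\sigma)$. On $\mathcal E$, we have $D_i>0$, $\lambda_i(\sigma)=m_i+D_i\sigma_i$ and $\lambda_i(\sigma^W)=m_i-D_i\sigma_i$.

Put $\sigma'=\sigma^{T_1}=(\sigma^W)^{T_2}$. On $\mathcal G$, the vector $\sigma'$ satisfies (3) at every $i\in R\setminus O$. For $i\in T_2$ this follows by comparison with $\sigma$, and for $i\in T_1$ by comparison with $\sigma^W$.

With probability at least $p$ over $(I,W)$, we have $\Pr[\mathcal G\mid I,W]\ge p$. For each such pair, some $\sigma$ satisfies $\Pr[\mathcal G\mid I,W,\sigma]\ge p$. Given $(I,W,\sigma)$, the vector $\sigma'$ equals $\sigma$ outside $R$ and is uniform on $R$. Hence $(I,W)$ is pinned. $\square$

*Proof of Lemma 3.5.* Order the coordinates so that $D_1\ge\dots\ge D_n$. Let $X$ be the covariance matrix of $\sigma$, and put $\hat\Gamma=D^{-1/2}\Gamma D^{-1/2}$. We test $\hat\Gamma$ against a triangular matrix built from $X$. By symmetry, only the lower triangle of the result needs to be estimated, and there the rescaling can only shrink entries.

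**A triangular test matrix.** Gram–Schmidt applied to the centered coordinates of $\sigma$ gives $X=V_0V_0^\top$ with $V_0$ lower triangular. The entry $(V_0)_{ii}\in[0,1]$ is the $L^2$ distance from $\sigma_i$ to the affine functions of $\sigma_1,\dots,\sigma_{i-1}$.

The entropy in bits of a random sign is at most its standard deviation. Hence
$$(V_0)_{ii}\ \ge\ \sqrt{\mathbb E\operatorname{Var}(\sigma_i\mid\sigma_{<i})}\ \ge\ \mathrm{Ent}(\sigma_i\mid\sigma_{<i}),$$
where $\mathrm{Ent}$ denotes Shannon entropy in bits. The chain rule gives $\sum_i(V_0)_{ii}\ge n-e$. So the set $G=\{i:(V_0)_{ii}\ge1/2\}$ has at least $n-2e$ elements.

Let $U$ be lower triangular with positive diagonal and $UU^\top=(\mathrm{Id}+V_0^\top V_0)^{-1}$. Then $V=V_0U$ is lower triangular, and $VV^\top=X(\mathrm{Id}+X)^{-1}$. In particular,
$$\|V\|\le1\qquad\text{and}\qquad VV^\top\preceq X .$$
Each $U_{ii}$ is at most $1$. By Hadamard's inequality, $\prod_iU_{ii}=\det(\mathrm{Id}+X)^{-1/2}\ge2^{-n/2}$. Therefore $\prod_{i\in G}V_{ii}\ge2^{-3n/2}$.

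**Rescaling the test matrix.** Let $\hat V=D^{1/2}VD^{-1/2}$ and $s_i=\frac12\ln D_i$. Since $V$ is lower triangular and the $D_i$ are nonincreasing, $\hat V_{ij}=e^{-|s_i-s_j|}V_{ij}$.

For a standard Cauchy variable $\xi$, we have $e^{-|s|}=\mathbb E\,e^{\sqrt{-1}\,\xi s}$. So $\hat V$ is an average of conjugates of $V$ by diagonal unitary matrices, and $\|\hat V\|\le1$.

The principal submatrix $\hat V_G$ is a contraction with determinant at least $2^{-3n/2}$. At most $3n/(2\log_2(1/\kappa))$ of its singular values can therefore be below $\kappa$. Let $\Pi$ project onto the left singular vectors of $\hat V$ whose singular values are at least $\kappa$. Then
$$\operatorname{rank}(\mathrm{Id}-\Pi)\le2e+\frac{3n}{2\log_2(1/\kappa)} .\tag{7}$$

**Using symmetry.** Let $B=D^{-1}\Gamma V$. Since $VV^\top\preceq X$,
$$\|B\|_F^2\le\sum_i\frac{\operatorname{Var}((\Gamma\sigma)_i)}{D_i^2}\le\beta^2n .$$
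We have $\hat\Gamma\hat V=D^{1/2}BD^{-1/2}$. Let $B'$ be the lower triangular part of this matrix, including the diagonal. The ordering of the $D_i$ gives $\|B'\|_F\le\|B\|_F$.

Consider the symmetric matrix $Q=\hat V^\top\hat\Gamma\hat V$. For $i\ge j$,
$$Q_{ij}=\sum_{l\ge i}\hat V_{li}\,(\hat\Gamma\hat V)_{lj}=(\hat V^\top B')_{ij}.$$
Consequently $\|Q\|_F^2\le2\|\hat V^\top B'\|_F^2\le2\beta^2n$.

Finally, set $Z=\Pi\hat\Gamma\Pi$ and $Y=\hat\Gamma-Z$. We can write $\Pi=\hat VF$ with $\|F\|\le1/\kappa$. Then $Z=F^\top QF$, so $\|Z\|_F^2\le2\beta^2n/\kappa^4$. Also $\operatorname{rank}Y\le2\operatorname{rank}(\mathrm{Id}-\Pi)$, and (7) gives the stated bound. $\square$
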